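# RANDOM LSC FUNCTIONS: A SHORT PROOF OF THE ERGODIC THEOREM

Claude

*Autonomous unpublished manuscript*

The ergodic theorem of Korf and Wets for locally inf-integrable random lsc (lower semicontinuous) functions is derived from one two-sided bound on the infimum of an average over a ball. The only results cited in the proof are Birkhoff's theorem and monotone convergence. The argument works on any separable metric space under their countable density hypothesis, which is automatic in the ergodic case. On a Polish space, a further elementary argument removes that hypothesis.

*Key words.* Ergodic theorem, epi-convergence, random lower semicontinuous functions, stationary processes.

## 1. Introduction.

When an expected cost is replaced by an average over observed data, one wants the limits of the resulting minimizers to solve the original problem. Epi-convergence of the averaged costs guarantees this. Korf and Wets (2001, Theorem 8.2) established it for stationary data and for costs that may be discontinuous or infinite. This note gives a short proof of their theorem.

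Throughout, $X$ is a separable metric space, $(\Xi,\mathcal S,P)$ is a probability space, not necessarily complete, and $\varphi:\Xi\to\Xi$ is measure preserving. The invariant $\sigma$-field $\mathcal J$ consists of the $A\in\mathcal S$ with $P(\varphi^{-1}(A)\triangle A)=0$, and $E^{\mathcal J}$ denotes conditional expectation given $\mathcal J$.

A function $f:\Xi\times X\to\overline{\mathbb R}$ is a *random lsc function* if every $f(\xi,\cdot)$ is lsc and $\{\xi\mid \operatorname{epi}f(\xi,\cdot)\cap O\neq\varnothing\}\in\mathcal S$ for every open $O\subset X\times\mathbb R$. For $V\subset X$, put
$$\pi_V(\xi):=\inf_V f(\xi,\cdot).$$
The function $f$ is *locally inf-integrable* if every point has a neighborhood $V$ for which $\pi_V$ has an integrable minorant. In that case, the open balls $V$ with center in a fixed countable dense set, positive rational radius, and $E\pi_V^-<\infty$ form a countable base $\mathcal V$ of $X$. The *conditional expectation* of $f$ is
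$$E^{\mathcal J}f(\xi,x):=\sup\{E^{\mathcal J}\pi_V(\xi)\mid x\in V\in\mathcal V\}. \tag{1.1}$$
It is checked in §3 that this is the version used by Korf and Wets. Finally, with the convention $\infty-\infty=\infty$, write
$$A^\nu h(\xi):=\frac1\nu\sum_{k=1}^\nu h(\varphi^k(\xi)),\qquad f^\nu(\xi,x):=\frac1\nu\sum_{k=1}^\nu f(\varphi^k(\xi),x).$$

**THEOREM 1.1.** *Let $X$ be a separable metric space and $f$ a locally inf-integrable random lsc function. Assume one of the following:*

(a) *some countable subset of $X\times\mathbb R$ is dense in $\operatorname{epi}E^{\mathcal J}f(\xi,\cdot)$ for almost every $\xi$;*

(b) *$\varphi$ is ergodic;*

(c) *$X$ is complete.*

*Then $f^\nu(\xi,\cdot)\xrightarrow{e}E^{\mathcal J}f(\xi,\cdot)$ almost surely. In case* (b), *the limit is $Ef:x\mapsto\int f(\xi,x)\,P(d\xi)$.*

In (a), "dense in" means that the points of the set that belong to the epigraph are dense in it. Theorem 8.2 of Korf and Wets consists of cases (a) and (b) for Polish $X$.

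**DEFINITION 1.2.** Functions $g^\nu:X\to\overline{\mathbb R}$ *epi-converge* to $g$, written $g^\nu\xrightarrow{e}g$, if at each $x\in X$:

(i) every sequence $x^\nu\to x$ satisfies $\liminf_\nu g^\nu(x^\nu)\ge g(x)$;

(ii) at least one sequence $x^\nu\to x$ satisfies $\limsup_\nu g^\nu(x^\nu)\le g(x)$.

The proof follows a single quantity, the infimum of $f^\nu$ over a ball. For $y\in V$,
$$A^\nu\pi_V(\xi)\ \le\ \inf_V f^\nu(\xi,\cdot)\ \le\ f^\nu(\xi,y). \tag{1.2}$$
Both outer terms are scalar ergodic averages. The middle term is therefore trapped, in the limit, between $E^{\mathcal J}\inf_V f$ and $\inf_V E^{\mathcal J}f$. These two bounds meet as $V$ shrinks to a point, and that gives epi-convergence.

The ingredients have a long history. Averaging local infima goes back to Wald (1949), and the comparison of $E\inf$ with $\inf E$ is familiar from Madansky (1960). Laws of large numbers for random lsc functions were proved by Attouch and Wets (1990), Artstein and Wets (1995), and Hess (1996). The left half of (1.2), the construction behind (1.1), and the use of countably many test points all appear in Korf and Wets (2001). Their argument treats the two epi-limits separately. It proves the lower semicontinuity of the conditional expectation by a sequential argument, and it extends the upper bound from a countable set to $X$ through the closedness of the epigraph of the upper epi-limit (their Theorem 4.3 and Lemmas 7.3 and 8.1). With (1.2), neither step is needed.

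Valadier (2000) and Choirat, Hess and Seri (2003) obtained ergodic theorems for integrands without hypothesis (a), so no novelty is claimed for the statement in case (c). The proof of Choirat, Hess and Seri uses Lipschitz regularization and requires the epi-limits to be measurable with respect to the invariant $\sigma$-field. Regularization is also the basis of Hess (1996), Hess and Seri (2019), and the results on Suslin spaces in Feinberg, Kasyanov and Royset (2022).

The contribution here is the shorter route. It uses no regularization, no semicontinuity or measurability of epi-limits, and no projection or selection theorem. The middle term of (1.2) need not even be measurable. After an example in §2, the proof of the theorem of Korf and Wets is contained in §§3–5 and ends with Theorem 5.2. Case (c) is the supplementary Theorem 5.3.

## 2. An example.

Let $\Xi=X=[0,1]$ with Lebesgue measure, and let $\varphi$ be the identity. Put $f(\xi,x)=0$ if $x=\xi$, and $f(\xi,x)=1$ otherwise. Here $\mathcal J=\mathcal S$, so $E^{\mathcal J}f=f=f^\nu$.

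The constant function $1$ is also lsc, and for each fixed $x$ it is a version of $E^{\mathcal J}[f(\cdot,x)]$. Yet it is never the epi-limit. The version of the conditional expectation must therefore be specified, as it is in (1.1).

Moreover, a dense subset of $\operatorname{epi}f(\xi,\cdot)$ must contain a point with first coordinate $\xi$. Hence (a) fails in this example, while (c) applies.

## 3. Scalarization and conditional expectations.

From now on, $f$ is a locally inf-integrable random lsc function. For open $V$, the function $\pi_V$ is measurable, because $\pi_V(\xi)<\alpha$ exactly when $\operatorname{epi}f(\xi,\cdot)$ meets $V\times(-\infty,\alpha)$.

Say that open sets $V_j$ *shrink to* $x$ if they decrease, contain $x$, and have diameters tending to $0$. By lower semicontinuity,
$$\pi_{V_j}(\xi)\nearrow f(\xi,x)\quad\text{whenever the }V_j\text{ shrink to }x. \tag{3.1}$$
In particular, $f(\cdot,x)$ is measurable and has an integrable negative part.

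For each $V\in\mathcal V$, fix a version $p_V$ of $E^{\mathcal J}\pi_V$, taking the constant $E\pi_V$ when $\varphi$ is ergodic. Denote the function (1.1) by
$$g(\xi,x):=\sup\{p_V(\xi)\mid x\in V\in\mathcal V\}.$$
Each $g(\xi,\cdot)$ is lsc, since $\{x\mid g(\xi,x)>\alpha\}$ is the union of the $V$ with $p_V(\xi)>\alpha$.

We use monotone convergence in the following form: if $h_j\nearrow h$ and $Eh_1^-<\infty$, then $E^{\mathcal J}h_j\nearrow E^{\mathcal J}h$ a.s.

**PROPOSITION 3.1.** *For every $x\in X$, $g(\cdot,x)$ is a version of $E^{\mathcal J}[f(\cdot,x)]$. If $\varphi$ is ergodic, then $g(\xi,\cdot)=Ef$ for all $\xi$.*

PROOF. Outside one null set, $p_V\le p_W$ for all pairs $W\subset V$ in $\mathcal V$. If $V_j\in\mathcal V$ shrink to $x$, then each $V\ni x$ contains some $V_j$. So outside that null set, for all $x$ and all such sequences,
$$p_{V_j}(\xi)\nearrow g(\xi,x). \tag{3.2}$$
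The first claim now follows from (3.1) and monotone convergence. In the ergodic case, $g(\cdot,x)$ is a constant, which must then be $Ef(x)$. □

Property (3.2) is the one by which Korf and Wets (2001, Theorem 4.3) specify their version. The two versions thus agree, as functions on $X$, for almost every $\xi$. Applied to the union of two bases, (3.2) also shows that the choice of $\mathcal V$ matters only on a null set.

## 4. Epi-convergence.

The next lemma is deterministic. It is the usual passage from neighborhoods to sequences.

**LEMMA 4.1.** *Let $q_V\in\overline{\mathbb R}$ for $V\in\mathcal V$, and put $q(x):=\sup\{q_V\mid x\in V\in\mathcal V\}$. If functions $q^\nu:X\to\overline{\mathbb R}$ satisfy*
$$q_V\le\liminf_\nu\,\inf_V q^\nu\quad\text{and}\quad\limsup_\nu\,\inf_V q^\nu\le\inf_V q\qquad\text{for all }V\in\mathcal V,$$
*then $q^\nu\xrightarrow{e}q$.*

PROOF. A sequence $x^\nu\to x$ eventually stays in any given $V\ni x$, so $\liminf_\nu q^\nu(x^\nu)\ge q_V$. Taking the supremum over $V$ gives (i).

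For (ii), we may assume $q(x)<\infty$. Take $V_j\in\mathcal V$ shrinking to $x$, and reals $\alpha_j$ strictly decreasing to $q(x)$. Since $\inf_{V_j}q<\alpha_j$, there are $\nu_1<\nu_2<\cdots$ such that $\inf_{V_j}q^\nu<\alpha_j$ for $\nu\ge\nu_j$. For $\nu_j\le\nu<\nu_{j+1}$, choose $x^\nu\in V_j$ with $q^\nu(x^\nu)<\alpha_j$. □

## 5. Ergodic theorems.

Birkhoff's theorem states that $A^\nu h\to E^{\mathcal J}h$ a.s. for every integrable $h$; see Durrett (1991, §6.2). Its well-known one-sided extension is included for completeness.

**LEMMA 5.1.** *If $h:\Xi\to\overline{\mathbb R}$ is measurable and $Eh^-<\infty$, then $A^\nu h\to E^{\mathcal J}h$ a.s.*

PROOF. Applying Birkhoff's theorem to $\min(h,m)$ and letting $m\to\infty$ gives $\liminf_\nu A^\nu h\ge E^{\mathcal J}h$ a.s. This settles the event $\{E^{\mathcal J}h=\infty\}$. Each event $I_m=\{E^{\mathcal J}h\le m\}$ is invariant, and $h1_{I_m}$ is integrable. Birkhoff's theorem for $h1_{I_m}$ therefore gives the convergence a.s. on $I_m$. □

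We can now prove the theorem of Korf and Wets.

**THEOREM 5.2.** *Let $X$ be a separable metric space and $f$ a locally inf-integrable random lsc function. Under* (a) *or* (b) *of Theorem 1.1, $f^\nu(\xi,\cdot)\xrightarrow{e}g(\xi,\cdot)$ a.s. Under* (b), *the limit is $Ef$.*

PROOF. There is a countable $R\subset X$ such that, almost surely,
$$\inf_{V\cap R}g(\xi,\cdot)=\inf_V g(\xi,\cdot)\quad\text{for all }V\in\mathcal V. \tag{5.1}$$
Under (b), $g=Ef$ is not random, and we collect in $R$ one minimizing sequence from each $V$. Under (a), let $R$ be the projection on $X$ of the given set. Whenever $V\times(-\infty,\alpha)$ meets $\operatorname{epi}g(\xi,\cdot)$, it does so at a point of that set, and (5.1) follows.

Apply Lemma 5.1 to the countably many variables $\pi_V$, $V\in\mathcal V$, and $f(\cdot,y)$, $y\in R$. By Proposition 3.1, outside a single null set and for all $V\in\mathcal V$ and $y\in V\cap R$, the outer terms of (1.2) converge to $p_V(\xi)$ and $g(\xi,y)$. Let $\nu\to\infty$ in (1.2), take the infimum over $y$, and use (5.1):
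$$p_V(\xi)\ \le\ \liminf_\nu\,\inf_V f^\nu(\xi,\cdot)\ \le\ \limsup_\nu\,\inf_V f^\nu(\xi,\cdot)\ \le\ \inf_V g(\xi,\cdot). \tag{5.2}$$
Lemma 4.1 completes the proof. □

Hypotheses (a) and (b) served only to supply the test points $y$. On a complete space, one can use instead a random test point that is constant along orbits. Its construction combines two classical devices: the measurable hulls in Marczewski's proof that the Suslin operation preserves measurability (Kechris 1995, §29), and successive choices from a countable list, as in Kuratowski and Ryll-Nardzewski (1965). Neither of those theorems is invoked.

**THEOREM 5.3.** *Let $X$ be a complete separable metric space and $f$ a locally inf-integrable random lsc function. Then $f^\nu(\xi,\cdot)\xrightarrow{e}g(\xi,\cdot)$ a.s.*

PROOF. The first inequality in (5.2) used neither (a) nor (b), so only the last one has to be proved. Fix $\alpha\in\mathbb Q$, and for $W\in\mathcal V$ put
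$$D_W:=\{\xi\mid\inf_W g(\xi,\cdot)<\alpha\}.$$
By countability, it suffices to show, for a fixed $V\in\mathcal V$, that $\limsup_\nu\inf_V f^\nu(\xi,\cdot)\le\alpha$ for all $\xi\in D_V$ outside a null set.

Among the members of $\mathcal J$ that contain $D_W$, there is one of least probability, obtained by intersecting a minimizing sequence. Call it $H_W$. Any member of $\mathcal J$ that contains $D_W$ then contains $H_W$ up to a null set.

For $W',W\in\mathcal V$, write $W'\prec W$ if $\operatorname{cl}W'\subset W$ and $\operatorname{diam}W'\le\frac12\operatorname{diam}W$. Each $W$ is the union of the $W'\prec W$, and $p_W(\xi)\le g(\xi,\cdot)$ on $W$. Hence
$$D_W\subset\{p_W<\alpha\}\cap\bigcup_{W'\prec W}H_{W'},$$
and the set on the right belongs to $\mathcal J$. So there is a null set $N\in\mathcal J$ such that, for all $W\in\mathcal V$,
$$\xi\in H_W\setminus N\ \Longrightarrow\ p_W(\xi)<\alpha\ \text{ and }\ \xi\in H_{W'}\text{ for some }W'\prec W. \tag{5.3}$$

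Enumerate $\mathcal V$ and put $H:=H_V\setminus N$. For $\xi\in H$, let $W_0(\xi):=V$, and let $W_{j+1}(\xi)$ be the first $W'\prec W_j(\xi)$ with $\xi\in H_{W'}$. This is well defined by (5.3). By induction, the events
$$C_{j,W}:=\{\xi\in H\mid W_j(\xi)=W\}$$
belong to $\mathcal J$. Since $X$ is complete, the sets $W_j(\xi)$ shrink to a point $u(\xi)\in V$.

Define $h_j(\xi):=\pi_{W_j(\xi)}(\xi)$ and $h(\xi):=f(\xi,u(\xi))$ on $H$, and set both equal to $0$ off $H$. The $h_j$ are measurable, are bounded below by $-\pi_V^-$, and increase to $h$ by (3.1). On $C_{j,W}$ we have $E^{\mathcal J}h_j=p_W<\alpha$ a.s., by (5.3). Monotone convergence gives $E^{\mathcal J}h\le\alpha$ a.s. on $H$.

The countably many events $C_{j,W}$ are invariant. Thus, for almost every $\xi\in H$ and all $k$, the point $\varphi^k(\xi)$ lies in $H$ and has the same sequence $(W_j)$ as $\xi$, so that $u(\varphi^k(\xi))=u(\xi)$. By Lemma 5.1, almost surely on $H$,
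$$\inf_V f^\nu(\xi,\cdot)\le f^\nu(\xi,u(\xi))=A^\nu h(\xi)\longrightarrow E^{\mathcal J}h(\xi)\le\alpha .$$
Since $D_V\subset H\cup N$, the proof is complete. □

Theorems 5.2 and 5.3 together give Theorem 1.1.
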